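# A short proof of the limit theorems for nonparametric relative recursive regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the two theorems of Slaoui and Khardani (2020) on the recursive kernel estimator of the relative regression function, after correcting their constants and one rate condition. The proof works with a single step of the algorithm, and one contraction inequality yields both the variance and the asymptotic normality. Under the original assumptions we obtain the weak convergence rate of the estimator, and the bias and variance of its linearized error and of its truncated error. The estimator itself can have infinite mean under these assumptions. We show that the same bias and variance expansions hold for it when the kernel is nonnegative, the stepsizes are at most one and the response is square integrable.

**Keywords:** relative regression, stochastic approximation algorithm, asymptotic normality, characteristic function

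**MSC:** 62G08, 62L20, 60F05

## 1 Introduction

When a positive response $Y$ is predicted from a covariate $X\in\mathbb R^d$, errors are often judged in proportion to the size of $Y$. Park and Stefanski [10] identified the predictor that minimizes the mean squared relative error, and Jones et al. [7] studied its kernel estimators. For sequential data, the Robbins–Monro scheme [12] provides estimators that are cheap to update. Mokkadem, Pelletier and Slaoui [9] analysed this construction for densities, Slaoui [13] for ordinary regression, and Slaoui and Khardani [14] for relative regression. The main results of [14] are an expansion of the bias and variance (Theorem 1 there) and a weak convergence rate (Theorem 2 there).

The proof in [14] solves the recursions explicitly. It imports from [9] a lemma on weighted sums of regularly varying sequences, together with the bias and variance of the numerator and denominator in each bandwidth regime. It then computes a covariance and verifies Lyapunov's condition for a triangular array.

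In this paper we leave the recursion unsolved. At the appropriate scale, each step multiplies the current error by $1-\lambda\gamma_n+o(\gamma_n)$, where $\gamma_n$ is the stepsize and $\lambda>0$. This gives the bias directly. It also shows that a Fourier distance to the Gaussian limit obeys

$$D_n\le(1-2\lambda\gamma_n+o(\gamma_n))D_{n-1}+o(\gamma_n),$$

and $D_n\to0$ gives the variance and the normality together. One lemma covers all bandwidth regimes. The weighted sums, the covariance and the triangular array disappear, and no central limit theorem is invoked. The statements printed in [14] need some corrections, which we justify in Section 3.2.

The tools have a history. Lemma 1 is a form of Chung's lemma [1]. The idea of following characteristic functions through a stochastic approximation recursion is due to Fabian [3]. Renlund's version of his argument [11, Theorem 1] is the closest precedent for Lemma 2, and it allows more general noise. There the characteristic function is compared, with weight $1/|t|$, to an auxiliary recursive sequence whose limit must be identified separately. We compare it directly to the Gaussian limit, with weight $1/t^2$, which removes the auxiliary sequence and also controls the variance. This weighted distance comes from Gabetta, Toscani and Wennberg [4]; see [6] for its use in the central limit theorem. For the moments of the ratio we use the convexity observation of Doukhan and Lang [2] and a lower-tail bound as in Maurer [8].

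Section 2 presents the estimator and Section 3 states the results. We conclude in Section 4, and all proofs are in Section 5.

## 2 Presentation of estimates

Let $(X_n,Y_n)_{n\ge1}$ be independent copies of $(X,Y)$, with density $f(s,y)$ on $\mathbb R^d\times(0,\infty)$. Set

$$m_k(s)=\int_0^\infty y^{-k}f(s,y)\,dy,\qquad \phi=m_1,\qquad \psi=m_2 .$$

Throughout, the point $x\in\mathbb R^d$ is fixed. The target is

$$r(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}=\frac{\phi(x)}{\psi(x)} .$$

Take a kernel $K$, positive stepsizes $(\gamma_n)$ and positive bandwidths $(h_n)$. To a function $\ell(y)=\ell_1y^{-1}+\ell_2y^{-2}$, with real coefficients, we associate the recursion

$$S_0=0,\qquad S_n=(1-\gamma_n)S_{n-1}+\gamma_nU_n,\qquad U_n=h_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big)\ell(Y_n). \tag{1}$$

The choices $\ell(y)=y^{-1}$ and $\ell(y)=y^{-2}$ define $\phi_n$ and $\psi_n$. The estimator of [14] is $r_n=\phi_n/\psi_n$, and we put $r_n=0$ if $\psi_n=0$. As in [14], its *linearized error* is $B_n=(\phi_n-r(x)\psi_n)/\psi(x)$, so that

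$$r_n-r(x)=B_n\,\frac{\psi(x)}{\psi_n}\qquad\text{when }\psi_n\ne0. \tag{2}$$

By linearity, $B_n$ is itself the solution of (1) for

$$\ell_*(y)=\frac{y^{-1}-r(x)y^{-2}}{\psi(x)} .$$

## 3 Assumptions and main results

We use the regularly varying sequences of Galambos and Seneta [5].

**Definition 1.** A positive sequence $(u_n)$ belongs to $\mathcal{GS}(\delta)$ if $u_{n-1}/u_n=1-\delta/n+o(1/n)$.

Our assumptions are as follows.

**(A1)** $K$ is bounded and measurable, $\int K=1$ and $\int|z|^2|K(z)|\,dz<\infty$. Moreover, $\int z_jK(z)\,dz=0$ for all $j$, and $\int z_iz_jK(z)\,dz=0$ for $i\ne j$.

**(A2)** *i)* $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in(0,1]$.

*ii)* $(h_n)\in\mathcal{GS}(-a)$ with $a\in(0,\alpha/d)$.

*iii)* $\lim n\gamma_n$ exists in $(\kappa,\infty]$, where $\kappa=\min\{2a,(\alpha-ad)/2\}$.

**(A3)** *i)* $m_1,\dots,m_5$ are bounded, and $m_2,m_3,m_4$ are continuous at $x$.

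*ii)* $\phi$ and $\psi$ are twice differentiable at $x$, and $\psi(x)>0$.

### Discussion of the assumptions

These conditions follow from the hypotheses of Theorems 1 and 2 of [14]. The vanishing moments in (A1) follow by Fubini's theorem from the condition $\int z_jK(z)\,dz_j=0$ imposed there. Assumption (A2) is that of [14] without the restriction $\alpha>1/2$. Assumption (A3) follows from parts *ii)* and *iv)* of (A3) in [14] and from the continuity at $x$ of the second partial derivatives of $\phi$ and $\psi$, which both theorems assume.

We write

$$\xi=\lim_{n\to\infty}(n\gamma_n)^{-1},\qquad a_*=\frac{\alpha}{d+4},\qquad R(K)=\int K^2,\qquad \mu_j^2=\int z_j^2K(z)\,dz,$$

$$\mathcal B(x)=\frac1{\psi(x)}\sum_{j=1}^d\mu_j^2\big[\partial_j^2\phi(x)-r(x)\,\partial_j^2\psi(x)\big],$$

$$\mathcal V(x)=\frac{m_2(x)-2r(x)m_3(x)+r^2(x)m_4(x)}{\psi^2(x)} .$$

### 3.1 Results on the relative recursive regression estimator

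**Theorem 1 (Bias and variance).** *Assume (A1)–(A3), and let $e_n$ be any one of the following:*

*(a) the linearized error $B_n$;*

*(b) the truncated error $(r_n-r(x))\mathbf 1_{G_n}$, where $G_n=\{\psi_n>\psi(x)/2\}$ has probability tending to one;*

*(c) the error $r_n-r(x)$ itself, provided also that $K\ge0$, that $\gamma_n\le1$ for all $n$, and that $\mathbb EY^2<\infty$.*

*Then*

$$\mathbb E[e_n]=\frac{h_n^2}{2(1-2a\xi)}\,\mathcal B(x)+o(h_n^2)\qquad\text{if }a\le a_*, \tag{3}$$

$$\mathbb E[e_n]=o\Big(\sqrt{\gamma_nh_n^{-d}}\Big)\qquad\text{if }a>a_*, \tag{4}$$

$$\operatorname{Var}[e_n]=\frac{\mathcal V(x)R(K)}{2-(\alpha-ad)\xi}\,\frac{\gamma_n}{h_n^d}+o\Big(\frac{\gamma_n}{h_n^d}\Big)\qquad\text{if }a\ge a_*, \tag{5}$$

$$\operatorname{Var}[e_n]=o(h_n^4)\qquad\text{if }a<a_*. \tag{6}$$

The next result concerns $r_n$ itself and needs no additional hypothesis.

**Theorem 2 (Weak pointwise convergence rate).** *Assume (A1)–(A3).*

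*1. If $\gamma_n^{-1}h_n^{d+4}\to c\in[0,\infty)$, then*

$$\sqrt{\gamma_n^{-1}h_n^d}\,\big(r_n-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\sqrt c\,\mathcal B(x)}{2(1-2a\xi)},\ \frac{\mathcal V(x)R(K)}{2-(\alpha-ad)\xi}\right),$$

*where the mean is read as $0$ when $c=0$.*

*2. If $\gamma_n^{-1}h_n^{d+4}\to\infty$, then*

$$\frac{r_n-r(x)}{h_n^2}\xrightarrow{\mathbb P}\frac{\mathcal B(x)}{2(1-2a\xi)} .$$

### 3.2 Comparison with the printed statements

Our statements differ from those of [14] in three respects. In each, the printed version is false in general.

*Constants.* In [14], $\alpha-2a\xi$ stands where we have $1-2a\xi$. The two agree when $\alpha=1$. When $\alpha<1$ and $\mathcal B(x)\neq0$, the printed value contradicts the limits proved below; our value is also the one in [9, Proposition 1]. In addition, formula (10) of [14] repeats the factor $\gamma_nh_n^{-d}$, and Part 2 of its Theorem 2 repeats the factor $1/\psi(x)$ already contained in $\mathcal B(x)$.

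*The condition in Part 2.* The printed condition is $nh_n^{d+4}\to\infty$. It is equivalent to ours when $\xi>0$, but it is insufficient when $\xi=0$. For example, take $d=1$, $\gamma_n=(n+1)^{-3/4}$ and $h_n=n^{-1/6}$. Then $nh_n^5\to\infty$, while Part 1 applies with $c=0$. Since $\mathcal V(x)=\int\ell_*^2(y)f(x,y)\,dy>0$, the sequence $h_n^{-2}(r_n-r(x))$ is not even tight.

*Existence of moments.* Theorem 1 of [14] is stated for $r_n$, but its proof computes the moments of $B_n$, which is our case (a). The passage to $r_n$ requires a further hypothesis. Let $X$ be standard Gaussian, and let $Y$ be independent of $X$ with $\mathbb P(Y>y)=1/\log y$ for $y\ge e$. Take the Gaussian kernel, $\gamma_n=1/(n+1)$ and $h_n=n^{-1/(d+4)}$. All the assumptions of [14] hold. However, $r_n$ is a convex combination of $Y_1,\dots,Y_n$, so for every $n$

$$\mathbb E[r_n]\ge\mathbb E\Big[\min_{k\le n}Y_k\Big]\ge\int_e^\infty(\log y)^{-n}\,dy=\infty .$$

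Case (b) is a statement about $r_n$ that remains true under the original assumptions. Case (c) gives sufficient conditions for removing the truncation.

## 4 Conclusion

In their corrected form, the two theorems of [14] follow from three moments of a single observation and one contraction inequality. The bandwidth regime only selects the scale at which the recursion is read, and (A2) *iii)* is precisely the condition under which the rescaled recursion contracts at a rate proportional to $\gamma_n$. We have not treated the integrated error or the bandwidth selectors of [14].

## 5 Proofs

Besides Taylor's formula and dominated convergence, the only limit theorems we use are Lévy's continuity theorem and Slutsky's lemma. We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm and set

$$\sigma_n=\sqrt{\gamma_nh_n^{-d}},\qquad \lambda=1-\kappa\xi .$$

By Definition 1, indices add under products and are multiplied under powers. Summing logarithms shows that $(u_n)\in\mathcal{GS}(\delta)$ implies $u_n=n^{\delta+o(1)}$. In particular, $\gamma_n$, $h_n$ and $\sigma_n$ tend to zero. By (A2) *iii)*, $\sum\gamma_n=\infty$ and $\lambda>0$.

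The sequences $(h_n^2)$ and $(\sigma_n)$ have indices $-2a$ and $-(\alpha-ad)/2$. Hence

$$\begin{aligned}a\le a_*&\ \Longrightarrow\ (h_n^2)\in\mathcal{GS}(-\kappa)\ \text{ and }\ \lambda=1-2a\xi,\\ a\ge a_*&\ \Longrightarrow\ (\sigma_n)\in\mathcal{GS}(-\kappa)\ \text{ and }\ 2\lambda=2-(\alpha-ad)\xi .\end{aligned} \tag{7}$$

Moreover, $h_n^2/\sigma_n$ tends to $\infty$ if $a<a_*$ and to $0$ if $a>a_*$.

Finally, $1/n=(\xi+o(1))\gamma_n$. So every $(\rho_n)\in\mathcal{GS}(-\kappa)$, with $\rho_0=1$, satisfies

$$q_n:=(1-\gamma_n)\frac{\rho_{n-1}}{\rho_n}=1-\lambda\gamma_n+o(\gamma_n). \tag{8}$$

We begin with three lemmas.

**Lemma 1.** *Let $c_n=1-\theta\gamma_n+o(\gamma_n)$ with $\theta>0$, and let $b\in\mathbb R$. If a real sequence satisfies $u_n\le c_nu_{n-1}+\gamma_n(b+o(1))$ for large $n$, then $\limsup u_n\le b/\theta$. If equality holds for large $n$, then $u_n\to b/\theta$.*

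*Proof.* Fix $L>b/\theta$. For large $n$ we have $\gamma_n(b+o(1))\le(1-c_n)L$ and $0<c_n\le e^{-\theta\gamma_n/2}$, so

$$(u_n-L)^+\le e^{-\theta\gamma_n/2}(u_{n-1}-L)^+ .$$

Since $\sum\gamma_n=\infty$, the left side tends to zero. In the case of equality, apply this also to $-u_n$. ∎

**Lemma 2.** *Let $T_0=0$ and $T_n=q_nT_{n-1}+\zeta_n$, with $q_n$ as in (8). Suppose that the $\zeta_n$ are independent, centred and square integrable, and that for some $w\ge0$*

$$\mathbb E\zeta_n^2=\gamma_n(2\lambda w+o(1)),\qquad \mathbb E|\zeta_n|^{5/2}=o(\gamma_n).$$

*Then $\mathbb ET_n^2\to w$ and $T_n\xrightarrow{\mathcal D}\mathcal N(0,w)$.*

*Proof.* Let $\chi_n(t)=\mathbb Ee^{itT_n}$ and $\chi(t)=e^{-wt^2/2}$. Fix $M>0$ and set

$$D_n=\sup_{0<|t|\le M}\frac{|\chi_n(t)-\chi(t)|}{t^2}.$$

This is finite, because $T_n$ is centred and square integrable. Take $n$ so large that $0<q_n<1$, and put $\delta_n=(1-q_n^2)w=\gamma_n(2\lambda w+o(1))$. Then

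$$\chi_n(t)=\chi_{n-1}(q_nt)\,\mathbb Ee^{it\zeta_n},\qquad \chi(t)=\chi(q_nt)\,e^{-\delta_nt^2/2}.$$

All four factors have modulus at most one. Therefore, for $0<|t|\le M$,

$$|\chi_n(t)-\chi(t)|\le q_n^2t^2D_{n-1}+\big|\mathbb Ee^{it\zeta_n}-e^{-\delta_nt^2/2}\big| .$$

We have $|e^{iu}-1-iu+u^2/2|\le\min\{u^2,|u|^3\}\le|u|^{5/2}$ for real $u$, and $|e^{-u}-1+u|\le u^2/2$ for $u\ge0$. It follows that

$$D_n\le q_n^2D_{n-1}+M^{1/2}\,\mathbb E|\zeta_n|^{5/2}+\tfrac12\big|\mathbb E\zeta_n^2-\delta_n\big|+\tfrac18M^2\delta_n^2=q_n^2D_{n-1}+o(\gamma_n).$$

Lemma 1, with $\theta=2\lambda$, gives $D_n\to0$. As $M$ is arbitrary, $\chi_n\to\chi$ pointwise, which is the convergence in distribution. Letting $t\to0$ in the quotient defining $D_n$ gives $|\mathbb ET_n^2-w|\le2D_n\to0$. ∎

For a function $\ell$ as in (1), define

$$g(s)=\int\ell(y)f(s,y)\,dy,\qquad b=\frac12\sum_{j=1}^d\mu_j^2\,\partial_j^2g(x),\qquad v=R(K)\int\ell^2(y)f(x,y)\,dy .$$

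**Lemma 3.** *Let $S_n$ be given by (1), and let $(\rho_n)\in\mathcal{GS}(-\kappa)$.*

*(i) If $h_n^2/\rho_n\to p<\infty$, then $(\mathbb ES_n-g(x))/\rho_n\to pb/\lambda$.*

*(ii) If $\sigma_n/\rho_n\to p'<\infty$, then, with $w=p'^2v/(2\lambda)$,*

$$\frac{\operatorname{Var}S_n}{\rho_n^2}\to w\qquad\text{and}\qquad\frac{S_n-\mathbb ES_n}{\rho_n}\xrightarrow{\mathcal D}\mathcal N(0,w).$$

*Proof.* We first show that

$$\mathbb EU_n=g(x)+h_n^2(b+o(1)),\qquad h_n^d\,\mathbb EU_n^2\to v,\qquad h_n^{3d/2}\,\mathbb E|U_n|^{5/2}=O(1). \tag{9}$$

A change of variables gives $\mathbb EU_n=\int K(z)g(x-h_nz)\,dz$. The function $g=\ell_1\phi+\ell_2\psi$ is bounded and twice differentiable at $x$. Hence $g(x+u)$ differs from its second-order Taylor polynomial by $|u|^2\varepsilon(u)$, where $\varepsilon$ is bounded and tends to $0$ at $0$. The first relation follows from (A1) and dominated convergence.

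The same change of variables gives, for $k=2$ and $k=5/2$,

$$h_n^{(k-1)d}\,\mathbb E|U_n|^k=\int|K(z)|^k\int|\ell(y)|^kf(x-h_nz,y)\,dy\,dz .$$

Here $|K|^k$ is integrable by (A1). For $k=2$ the inner integral is a linear combination of $m_2,m_3,m_4$, so dominated convergence gives the limit $v$. For $k=5/2$ it is at most a constant times $m_2+m_5$, which is bounded. This proves (9).

(i) By (1), (8) and (9), the sequence $u_n=(\mathbb ES_n-g(x))/\rho_n$ satisfies $u_n=q_nu_{n-1}+\gamma_n(pb+o(1))$. Apply Lemma 1.

(ii) The sequence $T_n=(S_n-\mathbb ES_n)/\rho_n$ satisfies $T_n=q_nT_{n-1}+\zeta_n$, with $\zeta_n=\gamma_n(U_n-\mathbb EU_n)/\rho_n$. By (9),

$$\mathbb E\zeta_n^2=\gamma_n\Big(\frac{\sigma_n}{\rho_n}\Big)^2h_n^d\operatorname{Var}U_n=\gamma_n(p'^2v+o(1)),$$

$$\mathbb E|\zeta_n|^{5/2}=O\Big(\gamma_n\Big(\frac{\sigma_n}{\rho_n}\Big)^{5/2}\sigma_n^{1/2}\Big)=o(\gamma_n).$$

Apply Lemma 2. ∎

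### 5.1 Proof of Theorem 1, case (a)

For $\ell=\ell_*$ we have

$$S_n=B_n,\qquad g(x)=0,\qquad b=\mathcal B(x)/2,\qquad v=\mathcal V(x)R(K).$$

Let $\beta_n=h_n^2$ if $a\le a_*$, and $\beta_n=\sigma_n$ otherwise. Let $\tau_n=\sigma_n$ if $a\ge a_*$, and $\tau_n=h_n^2$ otherwise. By (7), both sequences belong to $\mathcal{GS}(-\kappa)$.

Lemma 3(i) with $\rho_n=\beta_n$ gives (3), where $p=1$, and (4), where $p=0$. Lemma 3(ii) with $\rho_n=\tau_n$ gives (5), where $p'=1$, and (6), where $p'=0$. ∎

The same two applications, made also with $\ell(y)=y^{-2}$, show that

$$\|B_n\|_2+\|\psi_n-\psi(x)\|_2=O(\beta_n+\tau_n). \tag{10}$$

In particular, $\psi_n\to\psi(x)$ in probability and $\mathbb P(G_n)\to1$.

### 5.2 Proof of Theorem 2

By (2), (10) and Slutsky's lemma, it suffices to prove both parts with $B_n$ in place of $r_n-r(x)$. Note that $\gamma_n^{-1}h_n^{d+4}=(h_n^2/\sigma_n)^2$.

In Part 1 the hypothesis forces $a\ge a_*$, and $a=a_*$ if $c>0$. Apply Lemma 3 to $\ell_*$ with $\rho_n=\sigma_n$, $p=\sqrt c$ and $p'=1$.

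In Part 2 the hypothesis forces $a\le a_*$. Apply Lemma 3 to $\ell_*$ with $\rho_n=h_n^2$, $p=1$ and $p'=0$.

In both parts, (7) identifies the constants. ∎

### 5.3 Proof of Theorem 1, cases (b) and (c)

This last step passes from the moments of $B_n$ to those of the ratio. It has no counterpart in [14] and is not needed for Theorem 2.

By the triangle inequality for standard deviations, (3)–(6) are preserved when we add to $e_n$ a remainder with mean $o(\beta_n)$ and $L^2$ norm $o(\tau_n)$. We also have

$$(\beta_n+\tau_n)^2=o(\min\{\beta_n,\tau_n\}), \tag{11}$$

because $\beta_n$, $\tau_n$, $\beta_n^2/\tau_n$ and $\tau_n^2/\beta_n$ all have index $-\kappa<0$.

*Case (b).* Let $A_n=\psi(x)/\psi_n-1$ on $G_n$, and $A_n=-1$ elsewhere. By (2), the truncated error equals $B_n+A_nB_n$. Both on and off $G_n$,

$$|A_n|\le\min\{1,\ 2|\psi_n-\psi(x)|/\psi(x)\}.$$

So $\|A_n\|_2=O(\beta_n+\tau_n)$ by (10). The Cauchy–Schwarz inequality, (10) and (11) give $\mathbb E[A_nB_n]=o(\beta_n)$.

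Next, put $T_n=(B_n-\mathbb EB_n)/\tau_n$. Then

$$\|A_nB_n\|_2\le|\mathbb EB_n|\,\|A_n\|_2+\tau_n\|A_nT_n\|_2,$$

and the first term is $o(\tau_n)$ by (10) and (11). By Lemma 3(ii), $T_n$ converges in distribution to a Gaussian variable $T$, and $\mathbb ET_n^2\to\mathbb ET^2$. Hence, for every $L>0$,

$$\mathbb E[A_n^2T_n^2]\le L\,\mathbb EA_n^2+\mathbb ET_n^2-\mathbb E\min\{T_n^2,L\}\longrightarrow\mathbb E(T^2-L)^+ .$$

Letting $L\to\infty$ gives $\|A_nT_n\|_2\to0$. Thus $\|A_nB_n\|_2=o(\tau_n)$, which proves case (b).

*Case (c).* It suffices to show that $\|(r_n-r(x))\mathbf 1_{G_n^c}\|_2$ decreases faster than every power of $n$. Take $\ell(y)=y^{-2}$ in (1), and for $k\le n$ set

$$V_k=\gamma_kU_k\prod_{j=k+1}^n(1-\gamma_j),\qquad Q_n=\sum_{k=1}^n\mathbb EV_k^2 .$$

The $V_k$ are independent and nonnegative, with $\psi_n=\sum_kV_k$ and $\phi_n=\sum_kV_kY_k$. Hence $0\le r_n\le\max_{k\le n}Y_k$, and

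$$(r_n-r(x))^2\le\sum_{k\le n}\big(r^2(x)+Y_k^2\big).$$

For each $k$, the event $G_n^c$ is contained in $H_k=\{\sum_{j\ne k}V_j\le\psi(x)/2\}$, which is independent of $Y_k$. Therefore

$$\mathbb E\big[(r_n-r(x))^2\mathbf 1_{G_n^c}\big]\le\big(r^2(x)+\mathbb EY^2\big)\sum_{k\le n}\mathbb P(H_k). \tag{12}$$

Since $Q_n=(1-\gamma_n)^2Q_{n-1}+\gamma_n^2\,\mathbb EU_n^2$, relations (8) and (9) allow us to apply Lemma 1 to $Q_n/\tau_n^2$. This gives $Q_n=O(\tau_n^2)$, and so $\max_k\mathbb EV_k\le Q_n^{1/2}=O(\tau_n)$.

For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$, whence

$$\mathbb Ee^{-V_j/\tau_n}\le\exp\Big(-\frac{\mathbb EV_j}{\tau_n}+\frac{\mathbb EV_j^2}{2\tau_n^2}\Big).$$

By Markov's inequality and $\mathbb E\psi_n\to\psi(x)$, uniformly in $k\le n$,

$$\mathbb P(H_k)\le\exp\Big(\frac{\psi(x)/2-\mathbb E\psi_n+\mathbb EV_k}{\tau_n}+\frac{Q_n}{2\tau_n^2}\Big)=O\big(e^{-\psi(x)/(4\tau_n)}\big).$$

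As $\tau_n=n^{-\kappa+o(1)}$ with $\kappa>0$, the right side of (12) decreases faster than every power of $n$. ∎
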